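\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{prop}{{\sc Proposition}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newtheorem{remark}{{\sc Remark}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rsc}{\mathcal{R}^{rsc}}
\newcommand{\rrc}{\mathcal{R}^{rrc}}

\begin{document}

\title{\bf Strategy-proof Selling with Countable Range:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller faces a buyer whose preference over payments and shares
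belongs to a rich single-crossing domain of classical preferences.
\citet{G24a} shows that a mechanism with finite range is strategy-proof if and
only if it is monotone and its indirect preference correspondence is continuous.
We give a short, ordinal proof from the definitions. Sufficiency follows from
taking one supremum against an indifference curve that misses the range. The
same argument covers every countable range, whereas the earlier extension to
countable ranges required the range to be closed and to have finitely many
limit points.
\end{abstract}

\noindent{\bf Key words}: strategy-proof, single-crossing, non-quasilinear
preference, indirect preference correspondence, countable range

\section{\bf Introduction}

A port authority that leases part of a terminal must settle on a share
$q\in[0,1]$ and a fee $t\geq 0$. Only the lessee knows how she trades one off
against the other, and if she must borrow to pay the fee, her preference need
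not be linear in money. The authority would like to know which rules for
choosing $(t,q)$ make it in her interest to report that preference truthfully.

\citet{G24a} answers this question for rich single-crossing domains of classical
preferences by means of two axioms: monotonicity of the mechanism, and
continuity of its indirect preference correspondence. The axioms are necessary
for strategy-proofness (Theorem 3.1 there). The main theorem (Theorem 3.2 there)
says that they are sufficient when the range is finite. Its proof establishes
the incentive constraints between adjacent bundles, locates an indifferent
preference between each adjacent pair, orders these preferences, and chains the
constraints together. A second proof, by induction and a case analysis around
limit points, treats closed countable ranges with finitely many limit points
(Theorem 4.1 there).

We replace both proofs by one argument that has none of these steps. Suppose the
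buyer gains from a false report. If the range is countable, then one of her
indifference curves separates the truthful outcome from the better outcome and
contains no bundle of the range. As her report moves away from the truth, the
outcome must therefore jump across this curve to the better side. But the two
axioms imply that no jump made while moving away from the truth can benefit her.

This proves sufficiency for every countable range (Theorem \ref{thm:main}). The
argument rests on one lemma about the order on preferences, which we also prove.
To complete the characterization we prove necessity (Theorem \ref{thm:nec}), and
recover the explicit rule of a mechanism with finite range (Corollary
\ref{cor:rule}). No result of \citet{G24a} is used.

\subsection{\bf Related Literature}

The model, the axioms and the finite-range characterization are due to
\citet{G24a}. The characterization reappears, again with a constructive proof,
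in \citet{G24b}; we know of no other proofs. The content of Lemma
\ref{lem:order} is also known. It combines the fact that two preferences cross
in the same direction everywhere, which goes back to \citet{G15}, with Theorem
2.1 and Lemma 3.2 of \citet{G24a}. From the latter paper we borrow the idea of
labeling a preference by the point at which one of its indifference curves meets
an arc. Letting the arc vary yields the three facts together.

Our choice of a level that the range avoids, followed by a supremum, is a
classical device of real analysis. It is the one used to prove Zygmund's
monotonicity criterion; see \citet[Chapter VI]{Saks}. Our contribution is to
observe that it applies here and removes the need for adjacent bundles. The
passage from local to global incentive constraints is studied in general by
\citet{Carroll}. Characterizations through an envelope formula, as in
\citet{Myerson} and \citet{Sinander}, allow uncountable ranges but work with
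utility representations. \citet{KMS} study mechanisms for classical preferences
without quasilinearity.

Section \ref{sec:pre} sets out the model and Section \ref{sec:sp} contains the
characterization. Section \ref{sec:opt}, on optimal mechanisms, and Section
\ref{sec:res}, on restricted classical preferences, are supplements on which the
main proof does not depend. Section \ref{sec:con} concludes.

\section{\bf Preliminaries}
\label{sec:pre}

We keep the notation of \citet{G24a}. A bundle is a point $(t,q)$ of
$\Z=[0,\infty[\times[0,1]$. We write $(t,q)<(t',q')$ if $t<t'$ and $q<q'$, and
then call the two bundles {\bf diagonal}. By $x\leq y$ we mean $x<y$ or $x=y$.
The strict and indifference parts of a preference $R$ are $P$ and $I$, those of
$R^*$ are $P^*$ and $I^*$, and so on. Countable means finite or countably
infinite.

\begin{defn}[Classical Preference]\rm
A complete and transitive relation $R$ on $\Z$ is {\bf classical} if its upper
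and lower contour sets are closed, a lower $t$ is strictly better for each fixed
$q$, and a higher $q$ is strictly better for each fixed $t$.
\end{defn}

\noindent Two consequences are immediate.
\begin{itemize}
\item[(i)] If two distinct bundles are not diagonal, then one of them
{\bf dominates} the other: it has a weakly lower $t$ and a weakly higher $q$.
Every classical preference ranks it strictly higher.
\item[(ii)] If $xPy$, then raising the payment in $x$ by any small enough amount
gives a bundle $z$ with $xPzPy$. There are uncountably many such $z$, no two of
them indifferent. Since $xPz$ and $zPy$ survive small changes in $x$ and $y$,
the relation $P$ is open in $\Z\times\Z$.
\end{itemize}

\begin{defn}[Rich Single-crossing Domain]\rm
A set $\rsc$ of classical preferences is a {\bf rich single-crossing domain} if
indifference sets of two distinct members share at most one bundle
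(single-crossing), and whenever $x<y$ some member is indifferent between $x$ and
$y$ (richness).
\end{defn}

\noindent Examples are $\{\theta q-t\mid\theta>0\}$ and
$\{\theta\sqrt q-t^2\mid\theta>0\}$.

\subsection{\bf The Order on $\rsc$}

For distinct $R',R''\in\rsc$, write $R'\prec R''$ if $xR''y$ implies $xR'y$
whenever $x\leq y$. This is the relation ``$R''$ cuts $R'$ from above at every
bundle'' of \citet{G24a}. The symbol $\precsim$ allows equality.

\begin{lemma}\rm\label{lem:order}
(a) The relation $\prec$ is a linear order, and $\rsc$ is order isomorphic to
$]-1,1[$.

\noindent(b) Let $x<y$ and $xI^*y$, where $R^*\in\rsc$. Then $xPy$ if
$R\prec R^*$, and $yPx$ if $R^*\prec R$.
\end{lemma}

\noindent The proof is in the Appendix. We give $\rsc$ the order topology, so
that intervals, suprema and limits behave as they do on the real line. We write
$R^n\uparrow R$ and $R^n\downarrow R$ for monotone convergence.

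\section{\bf Strategy-proof Mechanisms}
\label{sec:sp}

Let $\D$ be any interval in $\rsc$, possibly the whole domain. A {\bf mechanism}
is a function $F:\D\to\Z$, with range $Rn(F)$. It is {\bf strategy-proof} if
$F(R)\,R\,F(R')$ for all $R,R'\in\D$.

\begin{defn}[Monotonicity]\rm
$F$ is {\bf monotone} if $R'\prec R''$ implies $F(R')\leq
F(R'')$.\footnote{\citet{G24a} prints this condition as an equivalence. The
implication is what is proved and used there.}
\end{defn}

\begin{defn}[Continuity]\rm
The {\bf indirect preference correspondence} $V^F(R)=\{z\mid zIF(R)\}$ is
{\bf continuous} if, for every monotone sequence $R^n$ in $\D$ converging to
some $R\in\D$, the limit $w=\lim F(R^n)$ exists and $wIF(R)$.
\end{defn}

\begin{theorem}\rm\label{thm:nec}
If $F:\D\to\Z$ is strategy-proof, then $F$ is monotone and $V^F$ is continuous.
\end{theorem}

\noindent We prove this in the Appendix, and turn to the converse.

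\subsection{\bf Sufficiency when $Rn(F)$ is Countable}

\begin{theorem}\rm\label{thm:main}
If $F:\D\to\Z$ is monotone, $V^F$ is continuous and $Rn(F)$ is countable, then
$F$ is strategy-proof.
\end{theorem}

\begin{proof}
Fix the true preference $R\in\D$. Let $R^n$ be a monotone sequence in $\D$
converging to $R^*\in\D$, and let $w=\lim F(R^n)$. Since $wI^*F(R^*)$, these two
bundles are equal or diagonal by (i). By monotonicity, $w\leq F(R^*)$ if
$R^n\uparrow R^*$, and $F(R^*)\leq w$ if $R^n\downarrow R^*$. So when
$R\precsim R^*$, Lemma \ref{lem:order}(b) gives
\begin{equation}\label{eq:jump}
w\,R\,F(R^*)\ \text{ if } R^n\uparrow R^*,\qquad\qquad
F(R^*)\,R\,w\ \text{ if } R^n\downarrow R^*.
\end{equation}

Suppose that $F(R')\,P\,F(R)$ for some $R'\in\D$ with $R\prec R'$. By (ii) and
countability, there is a bundle $z$ with $F(R')\,P\,z\,P\,F(R)$ that is
indifferent under $R$ to no bundle of $Rn(F)$. Let
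\[
A=\{S\in[R,R']\mid z\,P\,F(S)\},\qquad R^*=\sup A .
\]
Then $R\in A$, $R'\notin A$, and $F(S)\,P\,z$ for every
$S\in[R,R']\setminus A$.
\begin{itemize}
\item If $R^*\notin A$, take $R^n\uparrow R^*$ in $A$. Closedness of contour
sets and \eqref{eq:jump} give $z\,R\,w\,R\,F(R^*)\,P\,z$, a contradiction.
\item If $R^*\in A$, take $R^n\downarrow R^*$ in $]R^*,R']$. In the same way
$z\,P\,F(R^*)\,R\,w\,R\,z$, a contradiction.
\end{itemize}
If instead $R'\prec R$, use $[R',R]$ and $R^*=\inf A$. Now $R^*\precsim R$, so
Lemma \ref{lem:order}(b) gives \eqref{eq:jump} with the arrows interchanged, and
the same two contradictions follow.
\end{proof}

\noindent Once strategy-proofness is known, the rule of a mechanism with finite
range can be read off.

\begin{cor}\rm\label{cor:rule}
Let $F$ be monotone with $V^F$ continuous and range $x_1<\dots<x_l$. For $k<l$
let $R_k$ be the preference with $x_kI_kx_{k+1}$. Then
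$R_1\precsim\dots\precsim R_{l-1}$, these cutoffs lie in $\D$, no three of them
coincide, and for $R\in\D$,
\[
R_{k-1}\prec R\prec R_k\ \Longrightarrow\ F(R)=x_k\ \Longrightarrow\
R_{k-1}\precsim R\precsim R_k ,
\]
where conditions involving $R_0$ or $R_l$ are omitted.
\end{cor}

\begin{proof}
If $F(R)=x_k$, then $x_kRx_{k\pm1}$ by Theorem \ref{thm:main}, and Lemma
\ref{lem:order}(b) gives the second implication. As every $x_k$ is attained, the
cutoffs are ordered and lie in $\D$. The first implication follows by excluding
each $x_j$ with $j\neq k$. If $R_{k-1}=R_k=R_{k+1}$, then both $x_k$ and
$x_{k+1}$ would equal $F(R_k)$.
\end{proof}

\begin{remark}\rm
Consider the preferences $\theta q-t$. Countability cannot be dropped: in
Example 4.1 of \citet{G24a}, $F(\theta)=((\theta-1)/3,\theta-1)$ on $[1,2]$
satisfies both axioms, yet type $1$ gains by reporting $2$. On the other hand,
countable ranges with infinitely many limit points do occur. For any nonempty
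countable compact $K\subseteq\,]0,1]$, give type $\theta>0$ the bundle
$(k^2/2,k)$, where $k$ is a point of $K$ nearest to $\theta$. This $k$ maximizes
$\theta k-k^2/2$ on $K$, so the mechanism is strategy-proof, and its range is
homeomorphic to $K$.
\end{remark}

\subsection{\bf Optimal Mechanisms with at most $l$ Bundles}
\label{sec:opt}

\citet[Theorem 3.3 and its proof]{G24a} applies the characterization to bound
revenue and to obtain an optimal mechanism with at most $l$ bundles. These
conclusions also follow by taking pointwise limits, a familiar method; see
\citet{HN} for a version with several goods. Call $F$ {\bf individually
rational} if $F(R)\,R\,(0,0)$ for all $R$.

\begin{prop}\rm
Let $\mu$ be a Borel probability measure on $\D=[\underline R,\overline R]$, and
assume that $(\overline T,1)\,\overline I\,(0,0)$ for some $\overline T$. Then
no strategy-proof and individually rational mechanism charges more than
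$\overline T$. For each $l\geq1$, among such mechanisms with at most $l$ bundles
there is one that maximizes the expected payment.
\end{prop}

\begin{proof}
Individual rationality and (i) bound the payment at $\overline R$ by
$\overline T$, and monotonicity bounds all other payments. The class contains
the constant mechanism $(0,0)$; take a maximizing sequence in it. Helly's
theorem says that a uniformly bounded sequence of nondecreasing functions on a
real interval has a pointwise convergent subsequence. Applying it to both
coordinates gives a limit $F$. By (ii) weak preferences pass to limits, so $F$
is strategy-proof and individually rational. If $F$ took $l+1$ distinct values,
so would late terms of the subsequence. The expected payments converge by
bounded convergence.
\end{proof}

\begin{remark}\rm
The existence of $\overline T$ is used tacitly in \citet{G24a}, and cannot be
omitted. The preferences $\theta q+e^{-t}$, $\theta>0$, form a rich
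single-crossing domain. For $\theta\in[1,2]$ the constant mechanism $(t,1)$ is
strategy-proof and individually rational however large $t$ is.
\end{remark}

\section{\bf Restricted Classical Preferences}
\label{sec:res}

To accommodate pay-offs such as $q\sqrt{\theta-t}$, \citet{G24a} also considers
{\bf restricted classical} preferences. Such an $R$ is complete, transitive and
continuous on $\Z_R=[0,t_R]\times[0,1]$, where $0<t_R<\infty$. It strictly
prefers a lower $t$ when $q>0$ and a higher $q$ when $t<t_R$, and all bundles
with $q=0$ or $t=t_R$ are indifferent to $(0,0)$. Call $(t,q)$
{\bf $R$-positive} if $q>0$ and $t<t_R$.

In a rich single-crossing domain $\rrc$ of such preferences, two distinct
members have distinct bounds $t_R$, and their indifference sets through a bundle
that is positive for both meet only there. Richness is as before. The domain is
ordered by $t_R$. Richness applied to $(0,0)<(t,1)$ shows that $t_R$ takes every
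value in $]0,\infty[$.

A mechanism must now satisfy $F(R)\in\Z_R$, and continuity of $V^F$ includes the
requirement $w\in\Z_R$. The mechanism is {\bf restricted strategy-proof} if
$F(R)\,R\,F(R')$ whenever $F(R')\in\Z_R$. The next result, proved in the
Appendix, contains Proposition 5.1 of \citet{G24a}.

\begin{prop}\rm\label{prop:res}
Let $F$ be a mechanism on an interval of $\rrc$.

\noindent(a) If $Rn(F)$ is countable, $F$ is monotone and $V^F$ is continuous,
then $F$ is restricted strategy-proof.

\noindent(b) If $Rn(F)$ is finite, $F$ is restricted strategy-proof, and
$F(R)=(0,0)$ whenever $F(R)\,I\,(0,0)$, then $F$ is monotone and $V^F$ is
continuous.
\end{prop}

\section{\bf Concluding Remarks}
\label{sec:con}

The two axioms govern the jumps of a mechanism. When the range is countable, any
gain from misreporting requires a favorable jump, and the axioms exclude one.
The number and position of the limit points of the range play no role. When the
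range is a continuum the buyer may gain without any jump, which is why the
axioms are then insufficient.

\section*{\bf Appendix}

\noindent{\bf Proof of Lemma \ref{lem:order}:}
Let $\Delta$ be the convex set of pairs $p=(x,y)$ of bundles with $x<y$. For
$x=(t,q)$ and $y=(t',q')$, join $(t,q')$ to $(t',q)$ through $y$ by the path
\[
\gamma_p(s)=\begin{cases}(t'+s(t'-t),\,q'), & -1\leq s\leq0,\\
(t',\,q'-s(q'-q)), & 0\leq s\leq1.\end{cases}
\]
Under every $R$ the bundles get strictly worse along this path, and
$\gamma_p(-1)\,P\,x\,P\,\gamma_p(1)$. By continuity there is a unique
$\sigma_R(p)\in\,]-1,1[$ with $x\,I\,\gamma_p(\sigma_R(p))$, and
\begin{equation}\label{eq:sigma}
\sigma_R(p)>s\iff\gamma_p(s)\,P\,x,\qquad\quad
\sigma_R(p)<s\iff x\,P\,\gamma_p(s).
\end{equation}
By (ii) these conditions are open in $p$, so $\sigma_R$ is continuous on
$\Delta$. For fixed $p$ we have $x<\gamma_p(s)$ whenever $|s|<1$. Hence
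$R\mapsto\sigma_R(p)$ maps $\rsc$ onto $]-1,1[$ by richness, and is one-to-one
by single-crossing.

Thus for $R'\neq R''$ the continuous function $\sigma_{R''}-\sigma_{R'}$ never
vanishes on the convex set $\Delta$, and so has constant sign. Suppose it is
positive. By \eqref{eq:sigma} with $s=0$, if $x<y$ then $xR''y$ implies $xP'y$,
so $R'\prec R''$. Also, a pair $x<y$ with $xI'y$ has $yP''x$, so $R''\prec R'$
fails. Therefore, for every $p$,
\[
R'\prec R''\iff\sigma_{R'}(p)<\sigma_{R''}(p).
\]
This proves (a). For (b), take $p=(x,y)$, note that $\sigma_{R^*}(p)=0$, and use
\eqref{eq:sigma} with $s=0$.\hfill$\blacksquare$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:nec}:}
Let $R'\prec R''$, and suppose that $x=F(R')$ and $y=F(R'')$ differ. Since
$xR'y$ and $yR''x$, they are diagonal by (i), so $xI^*y$ for some $R^*$. If
$y<x$, Lemma \ref{lem:order}(b) gives $R''\precsim R^*\precsim R'$, which is
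false. So $x<y$, and $F$ is monotone.

Let $R^n$ converge monotonically to $R$, and put $x=F(R)$. Each coordinate of
$F(R^n)$ is monotone and bounded, so $w=\lim F(R^n)$ exists. From
$x\,R\,F(R^n)$ we get $xRw$. For $m\leq n$, either $R^m\precsim R^n$ and
$F(R^n)\leq x$, or $R^n\precsim R^m$ and $x\leq F(R^n)$. In both cases Lemma
\ref{lem:order}(b) turns $F(R^n)\,R^n\,x$ into $F(R^n)\,R^m\,x$. Hence $wR^mx$
for all $m$. By (i) and Lemma \ref{lem:order}(b), the set of preferences that
rank $w$ weakly above $x$ is empty, all of $\rsc$, or a closed ray. It is
therefore closed, and $wRx$.\hfill$\blacksquare$

\bigskip

\noindent{\bf Proof of Proposition \ref{prop:res}:}
Extend each $R$ to a continuous preference on $\Z$ by treating $(t,q)$ as
$(\min\{t,t_R\},q)$. The bundles that are not $R$-positive form the worst
indifference class. So restricted strategy-proofness is strategy-proofness for
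the extended preferences. Fact (ii) still holds, and so does (i) when the
dominating bundle is $R$-positive. We claim that
\begin{equation}\label{eq:res}
\text{if $R'\prec R''$, $x<y$, $x$ is $R'$-positive and $xR''y$, then $xP'y$.}
\end{equation}
This is clear unless $y$ is $R'$-positive. On the convex set of pairs $x<y$ of
$R'$-positive bundles, the paths $\gamma_p$ consist of bundles positive for both
preferences. As in the proof of Lemma \ref{lem:order},
$\sigma_{R''}-\sigma_{R'}$ has constant sign there. To find the sign, take
$y=(t_{R'},1)$ and $x=(0,\epsilon)$ with $\epsilon>0$ small, so that $xP'y$ and
$yP''x$. Lowering the payment in $y$ slightly gives a pair in the set with
$\sigma_{R'}<0<\sigma_{R''}$. Thus the sign is positive, and \eqref{eq:res}
follows.

\medskip

(a) The proof of Theorem \ref{thm:main} applies once we have \eqref{eq:jump} and
its mirror image. For these, let $x,y\in\Z_{R^*}$ be distinct, with $xI^*y$ and
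$x$ weakly below $y$ in each coordinate. We need $xRy$ if $R\prec R^*$, and
$yRx$ if $R^*\prec R$.

Suppose both bundles are $R^*$-positive, so that $x<y$. If $R^*\prec R$, then
\eqref{eq:res} excludes $xRy$. If $R\prec R^*$, then either \eqref{eq:res} gives
$xPy$ or neither bundle is $R$-positive. Suppose next that neither is
$R^*$-positive. If $R\prec R^*$, then neither is $R$-positive. If $R^*\prec R$,
then either $x$ has $q=0$ and is a worst bundle, or both have payment $t_{R^*}$
and $y$ dominates $x$. In every case the required comparison holds.

\medskip

(b) Each $F(R)$ is either $(0,0)$ or $R$-positive. Let $R'\prec R''$ and suppose
that $x=F(R')$ and $y=F(R'')$ differ; we have $xR'y$ and $yR''x$. If $x=(0,0)$,
then $y$ is $R''$-positive but not $R'$-positive, so $x<y$. Otherwise $x$ is
positive for both preferences and $y$ is $R''$-positive. Then neither bundle can
dominate the other, and \eqref{eq:res} excludes $y<x$. So $F$ is monotone.

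Let $R^n$ converge monotonically to $R$, and put $x=F(R)$. For large $n$,
$F(R^n)$ is a fixed bundle $w$, and $w\in\Z_R$ because $t_{R^n}\to t_R$. We have
$xRw$ and $wR^nx$. Suppose $xPw$. Then $x$ is $R$-positive, hence $R^n$-positive
for large $n$, and so $w$ has $q>0$. By monotonicity $x$ and $w$ are diagonal,
so richness gives $R^*\neq R$ with $x,w\in\Z_{R^*}$ and $xI^*w$. For large $n$
the smaller of the two bundles is positive for $R^*$, $R$ and $R^n$, and $R^n$
lies strictly on the same side of $R^*$ as $R$. By \eqref{eq:res}, $R^n$ and $R$
rank the two bundles alike. Thus $xP^nw$, a contradiction.\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem[Carroll(2012)]{Carroll}
{\sc Carroll, G.}, 2012: ``When Are Local Incentive Constraints Sufficient?''
{\it Econometrica}, 80, 661--686.

\bibitem[Goswami(2015)]{G15}
{\sc Goswami, M. P.}, 2015: ``Non Fixed-price Trading Rules in Single-crossing
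Classical Exchange Economies,'' {\it Social Choice and Welfare}, 44.

\bibitem[Goswami(2024a)]{G24a}
{\sc Goswami, M. P.}, 2024a: ``Strategy-proof Selling: a Geometric Approach,''
arXiv:2406.12279.

\bibitem[Goswami(2024b)]{G24b}
{\sc Goswami, M. P.}, 2024b: ``Optimal Strategy-proof Mechanisms on
Single-crossing Domains,'' arXiv:2412.11113.

\bibitem[Hart and Nisan(2026)]{HN}
{\sc Hart, S., and Nisan, N.}, 2026: ``Existence of Optimal Mechanisms for
Selling Multiple Goods: An Elementary Proof,'' arXiv:2601.01607.

\bibitem[Kazumura et al.(2020)]{KMS}
{\sc Kazumura, T., Mishra, D., and Serizawa, S.}, 2020: ``Mechanism Design
without Quasilinearity,'' {\it Theoretical Economics}, 15, 511--544.

\bibitem[Myerson(1981)]{Myerson}
{\sc Myerson, R.}, 1981: ``Optimal Auction Design,'' {\it Mathematics of
Operations Research}, 6, 58--73.

\bibitem[Saks(1937)]{Saks}
{\sc Saks, S.}, 1937: {\it Theory of the Integral}, second edition, Monografie
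Matematyczne, Warsaw.

\bibitem[Sinander(2022)]{Sinander}
{\sc Sinander, L.}, 2022: ``The Converse Envelope Theorem,''
{\it Econometrica}, 90, 2795--2819.

\end{thebibliography}

\end{document}
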